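# An Elementary Convergence Proof for Gosavi's Average-Cost Algorithm with Bounded Iterates and Balanced Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gosavi's two-time-scale algorithm learns average-cost policies for finite Markov and semi-Markov decision problems. His main theorem asserts near-optimality when the iterates are bounded and some state is reachable under every policy. We give a short proof that uses only the Bellman equation and the convergence of square-integrable martingales. The cost estimate converges to the optimal cost, the relative Q-factors converge to their optimal values, and the greedy policies are eventually optimal. Besides the original step-size and frequency conditions, we need the sampling to be balanced in one of two ways: the step-sizes are $O(1/k)$, as in Gosavi's paper, or exploration is persistent. A counterexample shows that this requirement cannot be omitted. Without boundedness, we bound the loss of the learned policy by the error of the cost estimate.

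**Keywords:** Reinforcement learning, Average cost, Two time scales, Span seminorm.

## 1 Introduction

A Markov or semi-Markov decision problem (MDP or SMDP) is often easier to simulate than to write down. Reinforcement learning exploits this by estimating Q-factors from simulated transitions. Under the long-run average cost criterion, the optimal cost $\rho^*$ is a further unknown. Gosavi [5] estimates it by a scalar $\rho^k$ that moves more slowly than the Q-factors. Theorem 2 of [5] states that this algorithm converges to near-optimal solutions, with boundedness of the iterates among the hypotheses.

Our proof rests on the fact that each update averages the errors in the Q-factors and then adds noise and a multiple of $\rho^*-\rho^k$. This has two consequences.

1. Repeated averaging makes the errors nearly equal, and an error common to all Q-factors does not affect the policy.
2. If the slowly moving $\rho^k$ is wrong, it pushes every Q-factor in the same direction for a long time. Boundedness therefore forces $\rho^k\to\rho^*$.

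No differential equation or general stochastic approximation theorem is needed.

The hypotheses of [5] require two corrections. First, they include a stability condition on a differential equation that no problem satisfies, so the literal statement is vacuous. We assume nothing about differential equations. Second, the remaining hypotheses allow step-sizes much larger than $1/k$ together with long gaps in sampling, and then the conclusion can fail. We exclude this combination by Assumption 4, which is automatic for the step-sizes proposed in [5].

Section 2 reviews earlier work. Sections 3 to 5 give the model, the algorithm and the assumptions. Section 6 contains the theorem and its proof, Section 7 the counterexample, and Section 8 the conclusions.

## 2 Overview of Related Work

The argument in [5] appeals to Borkar's two-time-scale theorem [2]. Wan and Sutton [12, Appendix C] pointed out that the argument is incorrect, and we know of no later proof for this algorithm. Convergence proofs for related algorithms are due to Abounadi, Bertsekas and Borkar [1] and, for SMDPs, to Yu, Wan and Sutton [13, 14]. These use the differential equation theory of asynchronous stochastic approximation, and they too require a balance condition beyond positive sampling frequencies.

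Closest to our approach are the span-seminorm analyses of Q-learning for MDPs. Chen and Nanda [4] assume that the Bellman operator contracts the span. Chen, Chen, Si and Wang [3] work under our reachability assumption, and obtain a contraction by making the transitions lazy and constructing a new seminorm. We work with the ordinary span and with the transitions actually sampled.

Several of our devices are borrowed. Spreading a lower bound through a graph, one time window after another, is the classical method for agreement algorithms. So is the observation that unrestricted asynchrony can cause oscillation; see Tseng, Bertsekas and Tsitsiklis [10]. Keeping the sampled operator and measuring the noise at the optimal Q-factors follows Wainwright [11]. Removing noise through the tails of a convergent series is standard in stochastic approximation (cf. [7]). Estimates over blocks of iterations also appear in [6, 9].

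## 3 Underlying Framework

Let $S$ be a set of $N$ states and $X$ the finite set of state-action pairs. Trying $x\in X$ produces a next state $j$, a cost $g$ and a duration $t>0$. Their joint law depends only on $x$, and $g$ and $t$ have finite second moments. Let $p(x,j)$ be the transition probability, $r(x)$ the mean cost and $y(x)$ the mean duration. Write $y_{\min}$ and $y_{\max}$ for the extreme values of $y$. An MDP has $t=1$.

We use the following textbook result [8, Section 11.4].

**Theorem 1:** *If every stationary policy has a single recurrent class, then the optimal average cost $\rho^*$ and some vector $Q^*$ satisfy*

$$Q^*(x)=r(x)-\rho^*y(x)+\sum_j p(x,j)R^*(j),\qquad R^*(j)=\min_v Q^*(j,v). \tag{1}$$

*A stationary policy $\pi$ whose transition matrix has invariant distribution $\mu$ has average cost $\rho^\pi=\sum_i\mu(i)r(i,\pi(i))\big/\sum_i\mu(i)y(i,\pi(i))$.*

Fix such a $Q^*$ and put $\Delta(j,v)=Q^*(j,v)-R^*(j)\ge0$. Let $\|\cdot\|$ be the sup-norm and $sp(D)=\max D-\min D$ the span.

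A policy $\pi$ is *greedy* for $Q$ if $\pi(i)$ minimizes $Q(i,\cdot)$ for each $i$. Comparing $\pi(i)$ with a minimizer of $Q^*(i,\cdot)$ gives $\Delta(i,\pi(i))\le sp(Q-Q^*)$. Averaging (1) with respect to $\mu$ then gives

$$\rho^\pi-\rho^*=\frac{\sum_i\mu(i)\Delta(i,\pi(i))}{\sum_i\mu(i)y(i,\pi(i))}\le\frac{sp(Q-Q^*)}{y_{\min}}. \tag{2}$$

## 4 The Algorithm

At epoch $k=1,2,\dots$ the learner tries a pair $\phi^k$ and observes $(j_k,g_k,t_k)$. The choice of $\phi^k$ may depend on the past in any way. Let $m(k,x)$ count the trials of $x$ through epoch $k$, and put $a_k=\alpha(m(k,\phi^k))$. Only the factor of $\phi^k$ changes:

$$Q^{k+1}(\phi^k)=(1-a_k)Q^k(\phi^k)+a_k\Big[g_k-\rho^kt_k+\min_vQ^k(j_k,v)\Big]. \tag{3}$$

The scalar $\rho^k$ may be updated at all epochs or only at some, such as those at which a greedy action is chosen. Let $n(k)$ count its updates through epoch $k$. Put $b_k=\beta(n(k))$ if it is updated at epoch $k$, and $b_k=0$ otherwise. Then

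$$\rho^{k+1}=\rho^k+b_k\,\frac{g_k-\rho^kt_k}{T_{k+1}}, \tag{4}$$

where $T_k$ follows one of two rules.

- **Cumulative version:** $T_1=0$ and $T_{k+1}=T_k+t_k$. Then (4) is a rearrangement of equation (18) of [5], or of its equation (15) for MDPs.
- **Robbins-Monro version:** $T_1>0$ and $T_{k+1}=(1-b_k)T_k+b_kt_k$. Then $C_k=\rho^kT_k$ satisfies $C_{k+1}=(1-b_k)C_k+b_kg_k$. These are equations (19) and (20) of [5], and $T_k\equiv1$ gives its equation (16) for MDPs.

Let $\mathcal F_k$ be the history just before $(j_k,g_k,t_k)$ is observed. It includes $\phi^k$ and $b_k$.

## 5 Assumptions and Preliminaries

### 5.1 Assumptions

1. Some state $s$ is reached with positive probability from every state under every stationary policy.
2. Each of $\gamma=\alpha,\beta$ takes values in $(0,1]$, is eventually nonincreasing, and satisfies $\sum\gamma(k)=\infty$, $\sum\gamma(k)^2<\infty$ and $\sup_k\gamma(\lceil uk\rceil)/\gamma(k)<\infty$ for $0<u<1$. Moreover, $\beta(k)/\alpha(k)\to0$.
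3. There is a constant $A>0$ such that, with probability 1, $m(k,x)\ge Ak$ and $n(k)\ge Ak$ for all $x$ and all large $k$.
4. At least one of the following holds.
   - (i) $\alpha(k)=O(1/k)$.
   - (ii) There are constants $K$ and $c>0$ such that, for all $k$ and $x$, the conditional probability given $\mathcal F_k$ of trying $x$ during epochs $k+1,\dots,k+K$ is at least $c$.

Assumptions 1 to 3 follow from the hypotheses of [5], and Assumption 1 makes Theorem 1 applicable. Case (i) covers the step-sizes $1/k$ and $M/k$ named in [5], with no further condition on sampling. Case (ii) allows any step-sizes satisfying Assumption 2. It holds if each pair is revisited within a bounded time. It also holds along a trajectory of a communicating model if every action is chosen with probability bounded away from zero.

Assumption 5 of [5] asks for an asymptotically stable equilibrium of the mean Q-dynamics at each fixed $\rho$. Adding a constant to all Q-factors leaves that vector field unchanged. Thus no equilibrium is isolated, and none is asymptotically stable. We drop this assumption, together with Assumption 6 of [5], which depends on it.

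### 5.2 Preliminaries

By Assumptions 2 and 3, there is a constant $\kappa$ such that $\alpha(k)\le\alpha(m)\le\kappa\alpha(k)$ whenever $k$ is large and $Ak\le m\le k$. The same holds for $\beta$. Hence, almost surely,

$$\alpha(k)\le a_k\le\kappa\alpha(k)\ \text{ for large }k,\qquad b_k/a_k\to0. \tag{5}$$

Both $(a_k)$ and $(b_k)$ have infinite sum and finite sum of squares.

Our only probabilistic tool is the following.

**(M)** *Let $c_k$ be $\mathcal F_k$-measurable. Let $\xi_k$ be $\mathcal F_{k+1}$-measurable, with $\mathbb E[\xi_k^2\mid\mathcal F_k]$ bounded by a constant. Then $\sum c_k(\xi_k-\mathbb E[\xi_k\mid\mathcal F_k])$ converges almost surely on the event $\sum c_k^2<\infty$.*

This is the convergence theorem for $L^2$-bounded martingales, applied to the series stopped before $\sum c_k^2$ exceeds a given integer.

## 6 Convergence Analysis

**Theorem 2:** *Under Assumptions 1 to 4, the following hold with probability 1 for both versions of the algorithm, on MDPs and on SMDPs.*

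*(a) For a constant $C$ depending only on the model, on $\alpha$, and on the constants in Assumptions 3 and 4,*

$$\limsup_k sp(Q^k-Q^*)\le C\limsup_k|\rho^k-\rho^*|.$$

*The limiting excess cost of the greedy policies is at most the right side divided by $y_{\min}$.*

*(b) If the iterates $Q^k$ and $\rho^k$ are bounded, then $\rho^k\to\rho^*$ and $sp(Q^k-Q^*)\to0$. For all large $k$, every policy greedy for $Q^k$ is optimal.*

Part (b) is the conclusion sought in [5], namely convergence of the relative values and of the policy's cost, with optimality in place of near-optimality.

### 6.1 Proof

#### 6.1.1 Windows and Blocks

The *weight* of a set of epochs is the sum of $a_k$ over it. An *edge* is a pair $(x,j)$ with $p(x,j)>0$. Its weight in an interval is the weight of the epochs in that interval with $(\phi^k,j_k)=(x,j)$.

**Lemma 1:** *There is a constant $L$ such that, almost surely, every sufficiently late interval of weight at least $L$ gives every edge weight at least 1.*

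**Proof:** For $I=(n,n']$, put $\sigma(I)=\sum_{k\in I}\alpha(k)$, and let $a(I,x)$ be the weight of the trials of $x$ in $I$. Below, $o(1)$ refers to $n\to\infty$, uniformly in $n'$.

By (M), the edge $(x,j)$ has weight $p(x,j)a(I,x)+o(1)$. By (5), a late interval $I$ has weight at most $\kappa\sigma(I)$. It therefore suffices to show that $a(I,x)\ge c_1\sigma(I)-c_2$ for some positive constants $c_1,c_2$.

In case (i), since $m(n,x)\le n$,

$$a(I,x)=\sum_{m(n,x)<m\le m(n',x)}\alpha(m)\ \ge\ \sigma(I)-\sum_{m(n',x)<m\le n'}\alpha(m)\ \ge\ \sigma(I)-\kappa n'\alpha(n'),$$

and the last term is bounded.

In case (ii), let $\chi_l$ indicate that $x$ is tried in $(lK,(l+1)K]$, and sum over the groups of this form contained in $I$. Use (5), then (M) for the filtration $(\mathcal F_{lK})$, and then the monotonicity of $\alpha$:

$$a(I,x)\ge\sum_l\alpha((l+1)K)\chi_l\ge c\sum_l\alpha((l+1)K)-o(1)\ge\frac cK\sigma(I)-o(1).$$

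*Q.E.D.*

Discard finitely many epochs, so that Lemma 1 applies and $a_k\le1/2$. Cut the remaining epochs into consecutive *windows* of weight between $L$ and $L+1$. Group these into *blocks* of $N+1$ windows. A block has weight at most $\Lambda=(N+1)(L+1)$, so the product of the $1-a_k$ over it is at least $\theta=e^{-2\Lambda}$.

**Lemma 2:** *Almost surely, if $\rho^k$ is bounded, then $\sum_{k\in B}|\rho^{k+1}-\rho^k|\to0$ along the blocks $B$.*

**Proof:** By (5), $\sum_{k\in B}b_k\to0$. By (M), it follows that $\sum_{k\in B}b_k(|g_k|+t_k)\to0$. In view of (4), it remains to show that $\liminf T_k>0$.

This is clear in the cumulative version. In the other version, $U_k=\sum_{l\ge k}b_l(t_l-y(\phi^l))$ tends to 0 by (M), and

$$T_{k+1}+U_{k+1}=(1-b_k)(T_k+U_k)+b_k(y(\phi^k)+U_k).$$

Since $\sum b_k=\infty$, this gives $\liminf T_k\ge y_{\min}$. *Q.E.D.*

#### 6.1.2 Averaging Shrinks the Span

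For $D\in\mathbb R^X$, define $\bar D(j)=\min_v[\Delta(j,v)+D(j,v)]$. Since $\min_v\Delta(j,v)=0$,

$$\min_vD(j,v)\le\bar D(j)\le\max_vD(j,v). \tag{6}$$

Let $F_kD$ be obtained from $D$ by replacing $D(\phi^k)$ with $(1-a_k)D(\phi^k)+a_k\bar D(j_k)$. The map $F_k$ is nonexpansive in the sup-norm and commutes with adding a constant. By (6), it keeps all entries in $[\min D,\max D]$.

We shall use one inequality repeatedly. On a block $[n,n')$, suppose that $z_n\ge0$ and that $z_{k+1}$ is obtained from $z_k$ by replacing $z_k(\phi^k)$ with $(1-a_k)z_k(\phi^k)+a_kh_k$, where $h_k\ge0$. Unrolling the recursion gives

$$z_l(x)\ge\theta\Big[z_k(x)+\sum_{k\le q<l,\ \phi^q=x}a_qh_q\Big],\qquad n\le k\le l\le n'. \tag{7}$$

**Lemma 3:** *If $D_{k+1}=F_kD_k$ on a block $[n,n')$, then $sp(D_{n'})\le(1-\delta)\,sp(D_n)$, where $\delta=\theta^{N+1}/2$.*

**Proof:** List the states as $i_1=s,i_2,\dots,i_N$ so that, at each state after the first, every action has an edge to an earlier state. Such a list can be built one state at a time. If it could not be extended, each unlisted state would have an action that stays among the unlisted states, contradicting Assumption 1.

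Subtract a constant so that $\min D_n=0$, and let $M=\max D_n$. All entries of $D_k$ and $\bar D_k$ lie in $[0,M]$. Consider the two choices

$$(z_k,\zeta_k)=(D_k,\bar D_k)\qquad\text{and}\qquad(z_k,\zeta_k)=(M-D_k,\,M-\bar D_k).$$

For both, (7) holds with $h_k=\zeta_k(j_k)$, and (6) gives $\zeta_k(j)\ge\min_vz_k(j,v)$.

For one of the choices, $\zeta_k(s)\ge\theta M/2$ throughout one of the first two windows. Indeed, if $\bar D_k(s)\le M/2$ throughout the first window, take the second choice. Otherwise $\bar D_k(s)>M/2$ for some $k$ in that window. For all later $l$ in the block, (7) gives $D_l\ge\theta D_k$. Since $\Delta\ge\theta\Delta$, it follows that $\bar D_l(s)\ge\theta\bar D_k(s)$. So the first choice works on the second window.

Call the window just found $I_1$, and the following ones $I_2,\dots,I_N$. We show by induction on $d$ that

$$\zeta_k(i_d)\ge\theta^dM/2\qquad\text{for }k\in I_d.$$

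Once this holds for $d$, Lemma 1 and (7) give $z_l(x)\ge\theta^{d+1}M/2$ for every $x$ with an edge to $i_d$ and every $l\le n'$ after $I_d$. Every action at $i_{d+1}$ has an edge to one of $i_1,\dots,i_d$, so the bound for $d+1$ follows.

Finally, every pair has an edge to some state. Hence $\delta M\le z_{n'}\le M$. *Q.E.D.*

#### 6.1.3 Completion of the Proof

We may assume that $\rho^k$ is bounded, since otherwise there is nothing to prove. Put $D_k=Q^k-Q^*$, and let $e_k$ be the unit vector of $\phi^k$. Subtracting (1) from (3) gives

$$D_{k+1}=F_kD_k+a_k\big[(\rho^*-\rho^k)y(\phi^k)+w_k\big]e_k,$$

where

$$w_k=[g_k-r(\phi^k)]-\rho^k[t_k-y(\phi^k)]+\Big[R^*(j_k)-\sum_jp(\phi^k,j)R^*(j)\Big].$$

The noise $w_k$ does not involve $Q^k$. Applying (M) to its three terms shows that $W_k=\sum_{l\ge k}a_lw_le_l$ exists and tends to 0. The rest of the argument concerns a fixed sample path.

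Put $E_k=D_k+W_k$. Since $W_{k+1}=W_k-a_kw_ke_k$ and $\|\bar E_k-\bar D_k\|\le\|W_k\|$, we have

$$E_{k+1}=F_kE_k+a_k\eta_ke_k,\qquad\big|\eta_k-(\rho^*-\rho^k)y(\phi^k)\big|\le2\|W_k\|\to0. \tag{8}$$

*Part (a).* On a block $B=[n,n')$, let $\eta_B=\max_{k\in B}|\eta_k|$. By nonexpansiveness, $E_k$ stays within $\Lambda\eta_B$ of the sequence obtained from $E_n$ by applying the maps $F_k$ alone. Lemma 3 therefore gives

$$sp(E_{n'})\le(1-\delta)\,sp(E_n)+2\Lambda\eta_B.$$

Within the block, $sp(E_k)\le sp(E_n)+2\Lambda\eta_B$. Iterating over blocks and using (8) proves the span bound with $C=2\Lambda(1+1/\delta)y_{\max}$. The cost bound follows from (2).

*Part (b).* Suppose that $\rho^k<\rho^*-2\epsilon$ infinitely often, for some $\epsilon>0$. By Lemma 2, for every $H$ there are arbitrarily late runs of $H$ consecutive blocks on which $\rho^k<\rho^*-\epsilon$. On a sufficiently late run, (8) gives $\eta_k\ge\eta:=\epsilon y_{\min}/2$.

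On a block $[n,n')$ of this run, put $z_k=E_k-\min E_n$. By (6) and induction, $z_k\ge0$ and

$$h_k:=\bar E_k(j_k)-\min E_n+\eta_k\ge\eta.$$

Every pair receives weight at least 1 in the block, so (7) gives

$$\min E_{n'}\ge\min E_n+\theta\eta.$$

Over the run, $\min E_k$ thus rises by at least $H\theta\eta$. This is impossible for large $H$, because $E_k$ is bounded.

The same argument with $z_k=\max E_n-E_k$ rules out $\rho^k>\rho^*+2\epsilon$ infinitely often. Hence $\rho^k\to\rho^*$, and part (a) gives $sp(Q^k-Q^*)\to0$. There are finitely many deterministic stationary policies, so by (2) the greedy ones are eventually optimal. *Q.E.D.*

### 6.2 Remarks on Convergence

- **Remark 1:** Boundedness is a hypothesis of the theorem in [5], and it is a restrictive one. Contrary to Section 6.1.2 of [5], it does not follow from Assumptions 1 to 3, even together with Assumption 4. Take an MDP with one state, one action and zero cost, and run the cumulative version with $\rho^1=1$ and $\beta(k)<1$. Then $\rho^k=\prod_{l<k}(1-\beta(l)/l)$ has a positive limit, and $Q^k\to-\infty$.

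- **Remark 2:** Part (a) justifies the advice in [5] to start from a good guess of $\rho^*$. Consider the cumulative version with $|g_k|\le G$, $0<t_-\le t_k\le t_+$ and $|\rho^1|\le G/t_-$. Then (4) averages $\rho^k$ with $g_k/t_k$, giving the latter the weight $b_kt_k/T_{k+1}\le b_kt_+/(kt_-)$. Therefore
$$|\rho^k-\rho^*|\le|\rho^1-\rho^*|+\frac{2Gt_+}{t_-^2}\sum_n\frac{\beta(n)}n.$$
Under Assumptions 1 to 4, a good guess and a small $\beta$ thus give near-optimal policies even if $Q^k$ is unbounded.

- **Remark 3:** In the cumulative version, part (b) extends to convergence of $Q^k$ itself when $\alpha(k)=O(k^{-0.9})$. This bound follows from the slow variation of the partial sums of $\alpha$ required in [5, Appendix A.4].

  Indeed, (M) and Kronecker's lemma give $\liminf T_k/k>0$. Also $\sum(g_k^2+t_k^2)k^{-4/3}<\infty$ almost surely. So (4) and the Cauchy-Schwarz inequality give $\rho^k-\rho^*=O(k^{-1/3})$. By (M), $\sum k^{1/3}a_kw_ke_k$ converges, and summation by parts gives $W_k=O(k^{-1/3})$. Thus $\sum a_k|\eta_k|<\infty$. Since $\max E_{k+1}\le\max E_k+a_k|\eta_k|$, the bounded sequence $\max E_k$ converges. Hence $Q^k$ converges to $Q^*$ plus a constant. For the Robbins-Monro version we claim convergence of the Q-factors only in span.

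## 7 A Counterexample without Assumption 4

We construct an MDP that is aperiodic under every policy. The cumulative version is run along a single trajectory, with $\rho^k$ updated at every epoch. Assumptions 1 to 3 hold, the iterates are bounded, and $\rho^k\to\rho^*$. Nevertheless, with positive probability, the greedy policy is suboptimal infinitely often.

**The model.** The states are $0,\dots,4$, and the actions are as follows.

- For $i=0,1,2$, a *special* pair $x_i$ at state $i$ costs 0 and moves to $i+1 \bmod 3$, except that $x_1$ stays at state 1 with probability $1/2$.
- A fourth special pair $x_3$, at state 0, costs $1/2$ and moves to state 1.
- States 0, 1 and 2 each have two further actions, costing 0 and $1/2$, that move to state 4.
- State 3 has two actions, costing 0 and $1/2$, that move to state 0.
- States 0, 1, 2 and 4 have a *restart* action, which costs 2 and moves to a uniformly chosen state in $\{0,1,2,3\}$.

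Here $\rho^*=0$, and Assumption 1 holds with $s=0$. A recurrent class that uses a restart has return paths to 0 whose lengths differ by one. Any other recurrent class uses the loop of $x_1$. So every policy is aperiodic.

**The sampling rule.** Take $\alpha(k)=(1+\ln k)/(2k)$ and $\beta(k)=\epsilon/k$ with $0<\epsilon<1/2$. These satisfy all the step-size conditions of [5].

Fix a large $\ell_0$. For $\ell\ge\ell_0$, phase $\ell$ consists of the epochs in $[2^\ell,2^{\ell+1})$, and earlier epochs are added to phase $\ell_0$. One special pair is *active* in each phase, in the cyclic order $x_1,x_2,x_0,x_3$.

Start at state 4 and restart at every odd epoch. At even epochs, choose uniformly among the available actions with the same cost as the active pair, excluding inactive special pairs.

Within a phase, the outcomes at even epochs are independent. Each is a trial of the active pair that changes the state with probability at least $1/16$. By Chebyshev's inequality, with probability tending to 1 as $\ell_0\to\infty$, every phase $\ell$ contains at least $2^{\ell-6}$ such moves. We work on this event. The moves in phase $\ell$ have weight at least $2^{\ell-6}\alpha(2^{\ell+1})\ge\ell/400$.

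Similarly, by the Borel-Cantelli lemma, each pair almost surely occupies a fixed positive fraction of at least one of any four consecutive late phases. This gives Assumption 3.

**The run with $\rho^k$ replaced by 0.** Start the factors of $(x_0,x_1,x_2,x_3)$ at $(0,0,1,\frac12)$ and all others at 2. Then all factors stay in $[0,5]$. Those of $x_0,x_1,x_2$ stay in $[0,1]$, and that of $x_3$ stays in $[\frac12,\frac32]$. The nonspecial factors at states 0, 1, 2 and 4 stay at least 2.

The active factor therefore moves toward a target that is fixed during its phase. For $x_0,x_1,x_2,x_3$, the targets are respectively

$$Q(x_1),\qquad Q(x_2),\qquad\min\{Q(x_0),Q(x_3)\},\qquad\tfrac12+Q(x_1).$$

If the targets were reached exactly, the special factors would follow the cycle

$$\begin{aligned}&(0,0,1,\tfrac12)\to(0,1,1,\tfrac12)\to(0,1,0,\tfrac12)\to(1,1,0,\tfrac12)\to(1,1,0,\tfrac32)\\&\quad\to(1,0,0,\tfrac32)\to(1,0,1,\tfrac32)\to(0,0,1,\tfrac32)\to(0,0,1,\tfrac12).\end{aligned}$$

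Phase $\ell$ misses its target by at most $e^{-\ell/400}$. The exact replacements are nonexpansive, so the accumulated error is at most $\sum_{\ell\ge\ell_0}e^{-\ell/400}$. This is less than $1/10$ for large $\ell_0$.

**The actual run.** The costs $g_k$ form a deterministic sequence in $[0,2]$. With $\gamma_k=\epsilon/k^2$, the deterministic sequence

$$\rho^k=-\sum_{l\ge k}\gamma_lg_l\prod_{q=k}^l(1-\gamma_q)^{-1}=O(\epsilon/k)$$

solves (4), and we take its first term as the initial estimate. Update (3) is nonexpansive, so the actual factors differ from those of the preceding run by at most $\sum a_k|\rho^k|$. By the Cauchy-Schwarz inequality this is $O(\epsilon)$, and we make it less than $1/10$.

The iterates are thus bounded, and $\rho^k\to0$. Yet the special factors come within $1/5$ of $(1,1,0,\frac12)$ infinitely often. At those times the greedy policy uses $x_3,x_1,x_2$ and has average cost $1/8>\rho^*$.

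## 8 Conclusions

With bounded iterates and Assumptions 1 to 4, Gosavi's algorithm finds an optimal policy for both MDPs and SMDPs. The averaging inequality (7) yields both the convergence of the relative Q-factors and that of the cost estimate. Assumption 4 is automatic for step-sizes of order $1/k$, and it cannot be omitted in general. When boundedness fails, the loss of the learned policy is still controlled by the error in the cost estimate.

## References

[1] J. Abounadi, D. Bertsekas, and V. S. Borkar. Learning algorithms for Markov decision processes with average cost. *SIAM J. Control Optim.*, 40(3):681–698, 2001.

[2] V. S. Borkar. Stochastic approximation with two time scales. *Systems and Control Letters*, 29:291–294, 1997.

[3] Zijun Chen, Zaiwei Chen, N. Si, and S. Wang. Achieving $\varepsilon^{-2}$ dependence for average-reward Q-learning with a new contraction principle. arXiv:2601.21301, 2026.

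[4] Zaiwei Chen and P. Nanda. From set convergence to pointwise convergence: Finite-time guarantees for average-reward Q-learning with adaptive stepsizes. arXiv:2504.18743, 2025.

[5] A. Gosavi. Reinforcement learning for long-run average cost. *European Journal of Operational Research*, 155:654–674, 2004. Numbering here follows the manuscript of December 6, 2002.

[6] A. Kar, S. Chandak, R. Singh, and S. Bhatnagar. $O(1/n)$ convergence rate for RVI Q-learning. arXiv:2611.07676, 2026.

[7] H. J. Kushner and D. S. Clark. *Stochastic Approximation Methods for Constrained and Unconstrained Systems*. Springer, 1978.

[8] M. L. Puterman. *Markov Decision Processes*. Wiley, 1994.

[9] J. Roger, S. Bodmer, J. Qian, and B. Riviere. Mixing regularization for average-reward Q-learning and Q-planning. arXiv:2610.14988, 2026.

[10] P. Tseng, D. P. Bertsekas, and J. N. Tsitsiklis. Partially asynchronous, parallel algorithms for network flow and other problems. *SIAM J. Control Optim.*, 28(3):678–710, 1990.

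[11] M. J. Wainwright. Stochastic approximation with cone-contractive operators: Sharp $\ell_\infty$-bounds for Q-learning. arXiv:1905.06265, 2019.

[12] Y. Wan and R. S. Sutton. On convergence of average-reward off-policy control algorithms in weakly communicating MDPs. arXiv:2209.15141, 2022.

[13] H. Yu, Y. Wan, and R. S. Sutton. Asynchronous stochastic approximation with applications to average-reward reinforcement learning. arXiv:2409.03915, 2024.

[14] H. Yu, Y. Wan, and R. S. Sutton. Average-reward reinforcement learning in semi-Markov decision processes via relative value iteration. arXiv:2512.06218, 2025.
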